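# Sharp decay rates for the weights in the adaptive parallel projection method, for problems with an interior point and for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crombez proved weak convergence of his adaptive parallel projection method when every set is used at bounded intervals and the weights stay above a positive constant. We replace this constant by a nonincreasing sequence $\delta_k$ and determine, for several classes of problems, exactly how fast it may decay. For finitely many closed convex sets with a common interior point in an infinite-dimensional Hilbert space, convergence to a solution is guaranteed if and only if $\liminf k^{-a}\log(1/\delta_k)=0$ for every $a>0$. For consistent nondegenerate systems of linear inequalities in $\mathbb R^d$, $d\ge3$, the criterion is this condition for the single value $a=1/(d-2)$. Without the adaptation the value is $1/(d-1)$. We also find the criteria for strictly feasible and for arbitrary consistent systems of linear inequalities.

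*Key words and phrases.* Convex feasibility, extrapolated parallel projections, vanishing weights, counterexamples.

## 1. Introduction

Let $C_1,\dots,C_m$ be closed convex sets in a real Hilbert space $H$, with projections $P_j$ and nonempty intersection $C^*$. At the current point $x_k$, a parallel projection method selects a block $J_k$ of $r\le m$ indices and weights $\mu_k(j)\ge0$ that have sum one and vanish outside $J_k$. These determine a half-space containing $C^*$,

$$Q_k=\Big\{x:\ \sum_j\mu_k(j)\langle x-P_jx_k,\;x_k-P_jx_k\rangle\le0\Big\}.\tag{1}$$

The extrapolated method, which goes back to Pierra [11], takes for $x_{k+1}$ the projection of $x_k$ onto $Q_k$. We call it the *unadapted method*. The *adaptive method* of Crombez [7] corrects this point if it falls outside $Q_{k-1}$. For $k\ge1$, this amounts to projecting $x_k$ onto $Q_k\cap Q_{k-1}$. Related methods are studied in [10].

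If $x_k$ lies in all sets of positive weight, the formulas in [7] read $0/0$. We skip such a step and keep the last half-space.

The weak convergence theorem of [7] has two hypotheses. (Control 1) requires that, for some $M$, every index occur among any $M$ consecutive blocks. (Control 2) requires that every violated set in the block have weight at least a fixed $\delta>0$. We keep the first and ask how far the second can be weakened. Let $\{\delta_k\}$ be a nonincreasing sequence in $(0,1)$.

**(Control 2′).** *For all large $k$, we have $\mu_k(j)\ge\delta_k$ whenever $j\in J_k$ and $x_k\notin C_j$.*

We call $\{\delta_k\}$ *admissible* for a method and a class of problems if (Control 1) and (Control 2′) imply norm convergence to a point of $C^*$, for every problem in the class, every block size and every starting point. For an integer $n\ge1$, consider the condition

$$\liminf_{k\to\infty}\;k^{-1/n}\log(1/\delta_k)=0.\tag{$L_n$}$$

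**Theorem 1.** *Let $H$ be infinite-dimensional, and consider all finite families of closed convex sets with $\operatorname{int}C^*\ne\emptyset$. For either method, $\{\delta_k\}$ is admissible if and only if $(L_n)$ holds for every $n$. The condition is sufficient in finite dimension as well.*

Thus $k^{-100}$ and $\exp(-\log^{100}k)$ are admissible rates for this class, while $\exp(-k^a)$ is not admissible for any $a>0$.

For linear inequalities we can measure the effect of the adaptation. Call a system of half-spaces *nondegenerate* if the bounding hyperplanes through any one point have linearly independent normals. A consistent nondegenerate system has an interior point.

**Theorem 2.** *For finite systems of half-spaces in $\mathbb R^d$ with $C^*\ne\emptyset$, the following conditions are necessary and sufficient for admissibility.*

| Class of systems | Unadapted, $d\ge2$ | Adaptive, $d\ge3$ |
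|---|---|---|
| nondegenerate | $(L_{d-1})$ | $(L_{d-2})$ |
| $\operatorname{int}C^*\ne\emptyset$ | $(L_{d-1})$ | $(L_{d-1})$ |
| all | $\sum\delta_k=\infty$ | $\sum\delta_k=\infty$ |

*For the adaptive method and $d=2$, every $\{\delta_k\}$ is admissible in all three classes.*

On nondegenerate systems, then, the adaptation gains exactly one dimension. Our counterexamples give positive weight to all sets at every step. Their iterates stay in a closed half-space disjoint from $C^*$, so even weak convergence to a solution fails.

The weakest conditions on the weights that we know from earlier work require their sums to diverge; see Aharoni and Censor [1], Butnariu and Censor [5], and Bauschke and Borwein [3]. With bounded relaxation coefficients, divergence is needed already for two orthogonal half-planes. Combettes [6] treats extrapolation under general controls, with weights bounded away from zero. When there is an interior point, the standard finite-length estimate, recalled in Section 3, shows that $\sum\sqrt{\delta_k}=\infty$ suffices for extrapolated methods. Among powers of $k$, this reaches only $k^{-2}$.

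Our main tool is a polylogarithmic bound on the number of steps longer than $\varepsilon$. The closest earlier result is that of Güntürk and Thao [8] for relaxed projections onto subspaces satisfying a regularity condition. Bauschke and Tung [4] extend their summability theorem to polyhedral cones and show that it fails for general convex sets. We borrow induction on the number of sets in use from [2] and [8]. An extrapolated step can overshoot a nearby set by an arbitrary factor, and this requires a second induction parameter. Our examples use a least-index rule, as in Murty's lower bound for pivoting [9].

We do not determine the admissible sequences in infinite dimension without an interior point, nor for general convex sets with an interior point in a fixed finite dimension.

Section 2 collects formulas for the iteration. Section 3 counts the long steps, and Section 4 constructs the matching examples. Section 5 treats systems without an interior point and completes the proofs.

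## 2. The half-spaces behind the iteration

Except where the controls are invoked, skipped steps are deleted from the numbering. Put $\rho_{kj}=\|x_k-P_jx_k\|$. For $\rho_{kj}>0$, let $u_{kj}=(x_k-P_jx_k)/\rho_{kj}$. Then

$$\rho_{kj}+\langle u_{kj},x-x_k\rangle\le\operatorname{dist}(x,C_j)\qquad(x\in H).\tag{2}$$

Sums over $j$ will run over the violated sets. The vector $g_k=\sum_j\mu_k(j)\rho_{kj}u_{kj}$ is nonzero, by (2) with $x\in C^*$. Put

$$\beta_{kj}=\frac{\mu_k(j)\rho_{kj}}{\|g_k\|},\qquad u_k=\sum_j\beta_{kj}u_{kj},\qquad h_k=\sum_j\beta_{kj}\rho_{kj}.$$

Then $\|u_k\|=1$ and $Q_k=\{x:h_k+\langle u_k,x-x_k\rangle\le0\}$. The triangle and Cauchy–Schwarz inequalities give

$$\sum_j\beta_{kj}\ge1,\qquad h_k^2\ge\sum_j\mu_k(j)\rho_{kj}^2.\tag{3}$$

Both methods have the form

$$x_{k+1}=x_k-\frac{h_k}{1-c_k^2}\,(u_k+c_ku_{k-1}).\tag{4}$$

For the unadapted method, and for $k=0$, we have $c_k=0$. Otherwise $c_k=\max\{0,-\langle u_k,u_{k-1}\rangle\}$, and (4) is the formula of [7, Theorem 1].

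The point $x_{k+1}$ lies on $\partial Q_k$, and also on $\partial Q_{k-1}$ if $c_k>0$. We never have $u_k=-u_{k-1}$, since that would make $Q_k\cap Q_{k-1}$ empty. Each step is a projection onto a closed convex set containing $C^*$, so

$$h_k^2\le\|x_{k+1}-x_k\|^2\le\|x_k-z\|^2-\|x_{k+1}-z\|^2\qquad(z\in C^*).\tag{5}$$

The usual divergence argument applies to both methods.

**Proposition 1.** *If $\dim H<\infty$ and $\sum\delta_k=\infty$, then $\{\delta_k\}$ is admissible for all consistent problems.*

*Proof.* Let $D_k=\max_j\operatorname{dist}(x_k,C_j)$. By the controls, (3) and (5), for large $k$,

$$D_k\le\delta_{k+M}^{-1/2}\sum_{l=k}^{k+M-1}\|x_{l+1}-x_l\|.$$

Hence $\sum\delta_{k+M}D_k^2<\infty$ and $\liminf D_k=0$. Some cluster point therefore lies in $C^*$, and by (5) it is the limit. □

## 3. Counting the long steps

Suppose that $C^*$ contains a closed ball with centre $z$ and radius $r_0>0$. Applying (5) to the point $z+r_0(x_k-x_{k+1})/\|x_k-x_{k+1}\|$ gives the standard estimate

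$$2r_0\|x_{k+1}-x_k\|\le\|x_k-z\|^2-\|x_{k+1}-z\|^2.$$

Thus $\sum h_k<\infty$, and $x_k$ converges in norm to some $x^*$. The question is whether $x^*\in C^*$.

**Proposition 2.** *Suppose that $\operatorname{int}C^*\ne\emptyset$. For a sequence generated by either method, with arbitrary blocks and weights, there is an integer $n$ such that*

$$\#\{k:h_k\ge\varepsilon\}=O\big(\log^n(1/\varepsilon)\big)\qquad(\varepsilon\to0).\tag{6}$$

*For half-spaces in $\mathbb R^d$, $d\ge2$, one may take $n=d-1$. If moreover the system is nondegenerate, $d\ge3$, and the method is adaptive, one may take $n=d-2$.*

For the proof we may assume that there are infinitely many steps, and we may discard finitely many of them. By (2) with $x=z+r_0u_{kj}$, we have $\langle u_{kj},x_k-z\rangle\ge r_0$. Since $x_k\to x^*$, we may therefore assume that

$$\langle u_{kj},e\rangle\ge\theta$$

for a fixed unit vector $e$ and a fixed $\theta\in(0,1)$. It follows that

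$$\sum_j\beta_{kj}\le\frac1\theta,\qquad\langle u_k,e\rangle\ge\theta,\qquad\|x_{k+1}-x_k\|=\frac{h_k}{\sqrt{1-c_k^2}}\le\frac{h_k}{\theta}.\tag{7}$$

For the last inequality, note that $2-2c_k=\|u_k+u_{k-1}\|^2\ge4\theta^2$ when $c_k>0$.

Put $\eta=\theta^3/4$ and

$$T_k=\{j:\ 0<\rho_{kj}\le h_k/\eta\}.$$

These are the violated sets that are close to $x_k$ on the scale of the step. The definition of $h_k$ gives

$$\sum_{j\notin T_k}\beta_{kj}\le\eta,\tag{8}$$

so $T_k\ne\emptyset$ by (3). For a nonempty finite interval $I$ of step indices, let $T(I)=\bigcup_{k\in I}T_k$, and call $\ell(I)=\sum_{k\in I}h_k$ its *length*. We assign to $I$ a *rank*, in one of two ways.

*General sets.* A *screen* for $I$ is a possibly empty family of unit vectors $w_1,\dots,w_t$ with

$$\langle w_i,e\rangle\ge\theta,\qquad\langle w_i,w_{i'}\rangle\le\theta^2/2\quad(i\ne i'),\qquad\langle u_k,w_i\rangle\le2\eta\quad(k\in I).$$

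Since $t^2\theta^2\le\|\sum w_i\|^2\le t+t^2\theta^2/2$, we have $t\le2/\theta^2$. Let $t(I)$ be the largest size of a screen, and put

$$\operatorname{rank}I=|T(I)|+\lfloor2/\theta^2\rfloor-t(I).$$

*Half-spaces in $\mathbb R^d$.* Here $u_{kj}$ is the unit outer normal $v_j$ of $C_j$. Since $h_k\to0$, we may assume that $x^*\in\partial C_j$ whenever $j\in T_k$. Put

$$\operatorname{rank}I=\dim\operatorname{span}\{v_j:j\in T(I)\}.$$

In both cases the ranks are bounded positive integers, and they do not increase on passing to a subinterval.

**Lemma 1.** *There is an integer $R\ge8$ with the following property. If two subintervals $I',I''$ of $I$ have lengths at most $\ell(I)/R$, and the indices between them have total length at least $\ell(I)/4$, then one of the two has smaller rank than $I$.*

*Proof.* For general sets put $\Lambda=1$. For half-spaces choose $\Lambda\ge1$ so that a normal $v_j$ lying in the span of any subfamily of the normals is a combination of that subfamily with coefficients of absolute sum at most $\Lambda$. Take $R\ge16\Lambda/(\eta\theta)^2$.

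Let $I'$ precede $I''$, and suppose that both have the rank of $I$. Write $\ell=\ell(I)$ and

$$y'=x_{1+\max I'},\qquad y''=x_{\min I''},\qquad w=y'-y''.$$

By (4), $w=\sum_{k\in I}\gamma_ku_k$, where $\gamma_k\ge0$ and $\Gamma=\sum\gamma_k\ge\ell/4$. Hence

$$\theta\Gamma\le\langle w,e\rangle\le\|w\|\le\Gamma.\tag{9}$$

Put $\sigma=2\ell/(\eta R)$. By (7), $y'$ is within $\sigma$ of $\partial C_j$ for each $j\in T(I')$. Likewise $y''$ is within $\sigma$ of $\partial C_j$ for each $j\in T(I'')$, and within $\sigma$ of $x_k$ for each $k\in I''$.

If an index $k$ satisfies $\langle u_{kj},w\rangle\le2\Lambda\sigma$ for all $j\in T_k$, then (7)–(9) give

$$\langle u_k,w\rangle\le2\Lambda\sigma/\theta+\eta\|w\|\le2\eta\|w\|.\tag{10}$$

For general sets, equality of ranks forces $T(I')=T(I)$. So, for $k\in I''$ and $j\in T_k$, (2) gives $\langle u_{kj},y'-x_k\rangle\le\sigma$, whence $\langle u_{kj},w\rangle\le2\sigma$. Thus (10) holds on $I''$. Also, each member $w_i$ of a screen for $I$ satisfies

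$$\langle w,w_i\rangle\le2\eta\Gamma\le\theta^2\|w\|/2.$$

In view of (9), adding $w/\|w\|$ to a largest screen for $I$ gives a screen for $I''$. Hence $I''$ has smaller rank, a contradiction.

For half-spaces, $|\langle v_j,y'-x^*\rangle|\le\sigma$ for $j\in T(I')$. By equality of ranks, the bound $\Lambda\sigma$ holds for all $j\in T(I)$. The same is true for $y''$. So (10) holds on all of $I$, and

$$\|w\|^2\le2\eta\Gamma\|w\|\le\theta^2\|w\|^2/2.$$

This contradicts $w\ne0$. □

The next lemma is where the adaptation gains a dimension.

**Lemma 2.** *For half-spaces, an interval of rank $1$ has one element. If the system is nondegenerate and the method is adaptive, an interval of rank $2$ has at most three elements.*

*Proof.* If $x_k\notin C_j$ and $j\notin T_k$, then $x_{k+1}\notin C_j$, by (7). On the other hand, $x_{k+1}\in Q_k$ implies that $x_{k+1}$ satisfies some inequality violated by $x_k$. Hence $x_{k+1}\in C_j$ for some $j\in T_k$.

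In rank $1$, the half-spaces $C_j$ with $j\in T(I)$ coincide: their boundaries pass through $x^*$, and their normals are parallel with $\langle v_j,e\rangle>0$. Since $T_{k+1}\ne\emptyset$, the interval cannot contain both $k$ and $k+1$.

In the second case we may write $T(I)=\{1,2\}$. Suppose that $k,\dots,k+3\in I$ and, say, $x_{k+1}\in C_2$. Then, successively, $T_{k+1}=\{1\}$, $T_{k+2}=\{2\}$ and $T_{k+3}=\{1\}$. In particular, $x_{k+3}\notin C_1$. Every other set violated by $x_{k+1}$ has its index outside $T(I)$, so it is still violated by $x_{k+3}$. By (1), $x_{k+3}\notin Q_{k+1}$. This is impossible for the adaptive method. □

*Proof of Proposition 2.* Let $\Phi_p(t)$ be the largest number of indices with $h_k\ge\varepsilon$ in an interval of rank at most $p$ and length less than $2^t\varepsilon$, taken as zero if there is no such interval. Thus $\Phi_p(0)=\Phi_0(t)=0$.

Consider such an interval, of length $\ell$. For $i=1,\dots,R$, mark the first index at which the partial sum of the $h_k$ reaches $i\ell/R$. The unmarked indices form at most $R$ intervals, each of length at most $\ell/R$. By Lemma 1, those of rank $p$ all lie in one interval of length at most $\ell/4+2\ell/R\le\ell/2$. Therefore

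$$\Phi_p(t)\le\Phi_p(t-1)+R+R\,\Phi_{p-1}(t),$$

and so $\Phi_p(t)\le Rt\,(1+\Phi_{p-1}(t))$.

In general this gives $\Phi_p(t)=O(t^p)$, uniformly in $\varepsilon$. Starting from Lemma 2 instead, it gives $\Phi_d(t)=O(t^{d-1})$ and $\Phi_d(t)=O(t^{d-2})$ in the two special cases. Since $\sum h_k<\infty$, a value $t=O(\log(1/\varepsilon))$ covers every interval. □

Now impose the controls, and suppose that $x^*\notin C_j$. By (3), there is $c>0$ such that at least $k/M-O(1)$ of the steps $l\le k$ have $h_l\ge c\sqrt{\delta_k}$. Then (6) gives

$$k=O\big((1+\log(1/\delta_k))^n\big),$$

so $(L_n)$ fails. We have proved the following.

**Corollary.** *Under (Control 1) and (Control 2′), if $\operatorname{int}C^*\ne\emptyset$ and $(L_n)$ holds for the exponent $n$ of Proposition 2, then $x^*\in C^*$.*

## 4. Construction of sequences that miss the intersection

From now on, put $b=1$ for the unadapted method and $b=2$ for the adaptive one.

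**Proposition 3.** *Let $n=d-b\ge1$ and $c>0$. There are a consistent nondegenerate system of $d+1$ half-spaces in $\mathbb R^d$, a starting point, and positive weights such that all weights at step $k$ are at least $\exp(-ck^{1/n})$ for large $k$, and the iterates remain in a closed half-space disjoint from $C^*$.*

*Proof.* Fix $0<\tau\le1/(40n)$ and put $\kappa=(1-\tau)/n$. Let $\gamma=\kappa$ if $b=1$, and $\gamma=\kappa/(1+\kappa)$ if $b=2$. Then $0<(d-1)\gamma<1$, so there are linearly independent unit vectors $v_1,\dots,v_d$ with mutual inner products $-\gamma$. Put

$$\xi_j=\langle v_j,x\rangle,\qquad S=\sum_{j=1}^d\xi_j,\qquad C_j=\{\xi_j\le0\}\ \ (1\le j\le d),\qquad C_0=\{S\le-1\}.$$

This system is consistent and nondegenerate. We shall keep $S>0$.

We use the levels $\varepsilon_i=\varepsilon_0e^{-80n\tau i}$, whose consecutive ratios are at most $e^2$. Constants in $O(\cdot)$ may depend on $d$ and $\tau$. The number $\varepsilon_0$ is chosen small after these.

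*One step.* Suppose that all $|\xi_l|\le2$ and that $A=\xi_j\ge\varepsilon$, where $\varepsilon$ is the current level. To *fire* $j$ means to give every other set a weight in $[\varepsilon^{20},\varepsilon^3]$ and to give $C_j$ the rest. Unless stated otherwise, the small weights equal $\varepsilon^{20}$. Then

$$u_k=v_j+O(\varepsilon^2),\qquad h_k=A+O(\varepsilon^2).$$

Suppose that the preceding step fired $j'\ne j$. By (4), up to an error $O(\varepsilon^2)$, the vector $x_k-x_{k+1}$ equals $Av_j$ if $b=1$, and $A(v_j+\gamma v_{j'})/(1-\gamma^2)$ if $b=2$.

Up to the same error, $\xi_j$ becomes zero, $\xi_{j'}$ is unchanged if $b=2$, and each of the remaining $n$ coordinates increases by $\kappa A$. We call these $n$ coordinates the *receivers*, and $A$ the *amount* fired.

Start from $\xi_d=1$, with all other coordinates zero, and fire $d$ at level $\varepsilon_0$. This first step is unadapted. It gives $\xi_d=O(\varepsilon_0^2)$ and $\xi_j=\gamma+O(\varepsilon_0^2)$ for $j<d$, so $\sqrt{\varepsilon_0}\le S\le1$.

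Put $q=1/(2n)$. For small $\varepsilon_0$, induction gives the following at every later firing.

1. Each receiver gains at least $qA$, and is at least $qA$ afterwards.
2. The coordinates fired in the last $b$ steps are $O(\varepsilon^2)$, and the others are positive.
3. The sum $S$ decreases by a number between $0$ and $2\tau A$.

These properties also preserve $|\xi_l|\le2$ and exclude firing the same index twice in succession.

*The stages.* Stage $i=0,1,\dots$ runs at level $\varepsilon=\varepsilon_i$. As long as one of $\xi_1,\dots,\xi_{d-1}$ is at least $\varepsilon$, fire the least such index. Then end the stage by firing $d$.

We check by induction that this is possible and that stage $i$ starts with a sum $S_i\ge\sqrt{\varepsilon_i}$. During the stage, all coordinates lie in $[-S_i,2S_i]$. The coordinate $\xi_d$ is a receiver in every firing except possibly the first, and except its own. The amounts fired therefore total at most

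$$3S_i/q+4S_i\le10nS_i.$$

Each amount is at least $\varepsilon$, so the stage is finite. Throughout it,

$$S\ge(1-20n\tau)S_i\ge e^{-40n\tau}S_i\ge\sqrt{\varepsilon_{i+1}}.$$

Before the final firing we have $\xi_d\ge S_i/2-d\varepsilon\ge\varepsilon$, so that firing is allowed. This completes the induction and shows that $S$ stays positive.

*The duration of a stage.* Let $0\le p\le n-1$. A *$p$-sweep* begins directly after the firing of an index greater than $b+p$, and lasts while one of $\xi_1,\dots,\xi_{b+p}$ is at least $\varepsilon$. It has *order* $t$ if at its start one of these coordinates is at least $\varepsilon q^{-3t-1}$. We claim that, for integers $t\ge0$,

$$\text{a $p$-sweep of order $t$ contains at least $\tbinom tp$ disjoint $0$-sweeps of order $0$.}\tag{11}$$

This is trivial if $p=0$ or $t=0$. Otherwise put $j=b+p$ and $Y=\varepsilon q^{-3t-1}$. The sweep begins with a possibly empty $(p-1)$-sweep, and at the end of the latter $\xi_j\ge q^2Y$.

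To see this, note that a coordinate of size at least $\varepsilon$ only grows until it is fired. So there is nothing to prove if $\xi_j\ge Y$ initially. Otherwise a smaller index is fired with amount at least $Y$. Then $j$ receives at least $qY$, unless $b=2$ and $j$ was fired just before. In that event another index below $j$ receives at least $qY$ and is fired later, passing at least $q^2Y$ to $j$.

The rule now fires $j$. Some index below $j$ is a receiver and becomes at least $q^3Y$, so a $(p-1)$-sweep of order $t-1$ follows. Repeating the argument gives $(p-1)$-sweeps of orders $t-1,t-2,\dots,0$. Since $\sum_{s<t}\binom s{p-1}=\binom tp$, induction on $p$ proves (11).

Stage $i$ starts with one of $\xi_1,\dots,\xi_{d-1}$ at least $\sqrt{\varepsilon_i}/d$. For large $i$ it therefore begins with an $(n-1)$-sweep of order at least $K_1\tau i$. Here and below, the $K_l$ are positive constants depending only on $d$. By (11), the stage has at least $K_2(\tau i)^{n-1}$ steps.

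Consequently, a step $k$ in a late stage $i$ satisfies $k\ge K_3\tau^{n-1}i^n$. All its weights are at least

$$\varepsilon_i^{20}\ge\exp\big(-K_4(\tau k)^{1/n}\big).\tag{12}$$

It remains to take $\tau$ small enough. □

For degenerate systems the adaptive method loses the dimension it gained. A small weight on $C_0$ can produce a long run of short steps of increasing length.

**Proposition 4.** *Let $d\ge3$ and $c>0$. For the adaptive method, the conclusion of Proposition 3 holds with weights at least $\exp(-ck^{1/(d-1)})$ for large $k$, for a degenerate system of $d+3$ half-spaces with an interior point.*

*Proof.* Use the preceding construction with $b=2$ and $n=d-2$, and add the sets

$$C_1'=\{2\xi_1-\xi_2\le0\},\qquad C_2'=\{2\xi_2-\xi_1\le0\}.$$

The point with all $\xi_j=-1$ is interior to every set.

Whenever $1$ or $2$ is fired directly after an index greater than $2$, give $C_0$ the weight $\varepsilon^4$. Suppose that the other one of $1,2$ is fired next. By property 1, this happens in every $0$-sweep of order $0$.

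Say that $1$ is fired first, with amount $A\in[\varepsilon,2]$. The point reached after both firings lies on the boundaries of both half-spaces (1). The distance to $C_0$ stays between two positive constants. Hence $-\xi_1$ has exact order $\varepsilon^4/A$, while $\xi_2=O(\varepsilon^{19})$. We are thus in the situation

$$\xi_1=-X,\qquad|\xi_2|\le X^{3/2},\qquad\|u_{k-1}-v_2\|\le X,\tag{13}$$

with $X\ge\varepsilon^5$ and $X=O(\varepsilon^3)$. From any situation (13) with $\varepsilon^5\le X\le16\varepsilon^2$, we can insert the following two steps.

In the first step, give $C_0$ a weight $\omega$ of order $X^2$, give the sets other than $C_0$ and $C_2'$ the weight $\varepsilon^{20}$, and give $C_2'$ the rest. Put $\nu=\|2v_2-v_1\|=\sqrt{5+4\gamma}$. The distance to $C_2'$ is $X/\nu+O(X^{3/2})$, and

$$u_k=(2v_2-v_1)/\nu+O(X).$$

As $\omega/X^2$ runs from a small constant to a large one, $h_k/X$ runs continuously from nearly $1/\nu$ to more than $\nu$. Choose $\omega$ so that $h_k=\nu X$. Since $\langle2v_2-v_1,v_2\rangle>0$, we have $c_k=0$. The step therefore subtracts $X(2v_2-v_1)+O(X^2)$ and gives

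$$\xi_1=2\gamma X+O(X^2),\qquad2\xi_2-\xi_1=-(4+4\gamma)X+O(X^{3/2}).$$

In the second step, give all sets except $C_1$ the weight $\varepsilon^{20}$. The new normal is $v_1+O(X^2)$, and the coefficient $c_{k+1}=(1+2\gamma)/\nu+O(X)$ is positive and bounded away from $1$. By (4), the step makes $\xi_1=O(X^2)$ and changes $2\xi_2-\xi_1$ by $O(X^2)$. Hence

$$\xi_2=-(2+2\gamma)X+O(X^{3/2}).$$

This is (13) with the indices exchanged and with $X$ multiplied by a factor between $2$ and $4$.

Repeat, and stop at the first even number of pairs for which $X\ge\varepsilon^2$. This inserts at least $\frac12\log(1/\varepsilon)$ steps, all with weights at least $\varepsilon^{20}$. Their total length is $O(\varepsilon^2)$, and the last normal is again $v_2+O(\varepsilon^2)$. We may thus regard the insertion as part of the error of the preceding firing, and the proof of Proposition 3 remains valid.

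By (11), a late stage $i$ now has at least $K_5(\tau i)^n$ steps. So (12) holds with $n+1=d-1$ in place of $n$, and with another constant depending only on $d$. □

## 5. Systems without an interior point

**Proposition 5.** *If $\sum\delta_k<\infty$, then $\{\delta_k\}$ is not admissible for consistent systems of half-spaces in $\mathbb R^{b+1}$.*

*Proof.* Let $v_0,\dots,v_b$ be unit vectors in $\mathbb R^b$ with sum zero, indexed modulo $b+1$. Write $x=(y,Z)$ and $\xi_i=\langle v_i,y\rangle$. Take the sets $C_i=\{\xi_i\le0\}$ and $C=\{Z\le0\}$.

Choose a nonincreasing sequence $t_k\in(0,1/4]$, $k\ge-1$, with $t_k=2\sqrt{\delta_k}$ for large $k$. We arrange that $Q_k=\{\xi_k+t_kZ\le0\}$ and that, for $k\ge1$,

$$Z_k>0,\qquad\xi_{k-i}(x_k)=-t_{k-i}Z_k\quad(1\le i\le b).\tag{14}$$

Define $x_1$ by (14) and $Z_1=1$, and start from $x_0=x_1+(v_0,t_0)$. This point violates only $C_0$ and $C$, so suitable positive weights give the required $Q_0$ and $x_1$.

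If (14) holds, then $x_k$ violates only $C_k$ and $C$, and $\xi_k(x_k)=s_kZ_k$ with $s_k=t_{k-1}+\dots+t_{k-b}$. Take weights proportional to $1$ for each $C_i$ and to $t_ks_k$ for $C$. They produce the required $Q_k$. All are at least $t_k^2/4$, which equals $\delta_k$ for large $k$.

If $b=2$, then $0<c_k\le1/2$. So for both methods the equalities in (14) pass to $k+1$. Finally, $h_k\le3t_{k-2}Z_k$, and (4) gives

$$Z_{k+1}\ge(1-6t_{k-2}^2)Z_k.$$

Since $\sum t_k^2<\infty$, we obtain $\inf Z_k>0$. □

**Proposition 6.** *For the adaptive method and consistent systems of half-planes in $\mathbb R^2$, every $\{\delta_k\}$ is admissible.*

*Proof.* If all but finitely many steps are skipped, the controls show that the last point lies in $C^*$. Otherwise fix $z\in C^*$.

By (5), the steps tend to zero and all cluster points lie on one circle about $z$. By (3), $h_k$ is at least the distance to the nearest violated half-plane. Hence every cluster point also lies on a bounding line. There are thus finitely many cluster points, and $x_k$ converges to some $x^*$.

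Suppose that $x^*\notin C^*$. Choose orthonormal coordinates with $x^*=0$ and $z$ on the negative first axis. For large $k$, a half-plane violated by $x_k$ contains $z$ and does not have $0$ in its interior. Its normal therefore has nonnegative first coordinate, and this coordinate is positive if the half-plane excludes $0$.

So $u_k$ has nonnegative first coordinate, which by the controls is positive infinitely often. By (4), the first coordinates of $x_k$ decrease to zero and remain positive.

Moreover, $0\notin\operatorname{int}Q_k$ for large $k$. Since $x_{k+1}\in Q_k\cap Q_{k-1}$, it follows that

$$\langle u_k,x_{k+1}\rangle\le0,\qquad\langle u_{k-1},x_{k+1}\rangle\le0.\tag{15}$$

Thus $(1,0)$ is not a nonnegative combination of $u_k$ and $u_{k-1}$. As $u_k\ne-u_{k-1}$, their second coordinates are nonzero and have the same sign. Say that this sign is positive for all large $k$.

By (4), the second coordinates of $x_k$ then also decrease strictly to zero, so they are positive. This gives $\langle u_k,x_{k+1}\rangle>0$, contradicting (15). □

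We can now assemble the theorems. The sufficiency statements follow from the Corollary and Propositions 1 and 6.

If $(L_n)$ fails, then $\delta_k\le\exp(-ck^{1/n})$ for some $c>0$ and all large $k$. Propositions 3 and 4 therefore give necessity in the first two rows of Theorem 2.

An example extends to any larger Hilbert space by taking products of its sets with the orthogonal complement. Proposition 5 thus gives necessity in the third row. Likewise, Proposition 3 with $d=n+b$ gives the necessity of each $(L_n)$ in Theorem 1. This completes the proofs of Theorems 1 and 2.
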